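\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathsf{E}}

\begin{document}
\title{EdgeLift: Radar Waveform Design via Anchor-Free Convex Phase Retrieval at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a radar pulse from its ambiguity function (AF) is a quartic phase retrieval problem. For a pulse with $B$ frequencies, earlier uniqueness results use about $3B$ samples, and earlier convex programs depend on an approximation of the pulse, called an anchor. We present \textit{EdgeLift}, a semidefinite program for the fractional Fourier transform (FrFT)-based AF that needs no anchor and no certificate hypothesis. It has size $O(B^2)$ and recovers almost every band-limited pulse exactly from $2B+O(B/\log B)$ explicit samples. We also determine the exact sampling threshold: for $B\geq9$, an explicit set of $2B-1$ samples determines almost every pulse up to trivial ambiguities, and no set of $2B-2$ samples does. When the power spectrum is known, the threshold is $B-1$ and the program needs $B+O(B/\log B)$ samples, in place of the earlier $2B$.
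\end{abstract}

\section{Introduction}
A radar locates a target by correlating its echo with delayed and Doppler-shifted copies of the transmitted pulse. The squared magnitude of this response, the \textit{ambiguity function} (AF), governs resolution in range and velocity \cite{woodward}. Finding a pulse with a given AF is a phase retrieval (PR) problem whose study goes back to de Buda \cite{debuda}. Jaming connected it with the \textit{fractional Fourier transform} (FrFT), which reads the AF along lines through the origin \cite{jaming}. Almost every finite sequence is determined by its complete AF \cite{bgj}. The questions addressed here are how many samples are needed, and whether a convex program can invert them.

For frequency-resolved optical gating (FROG), Bendory, Edidin, and Eldar showed that $3B$ samples determine a generic signal with $B$ frequencies \cite{frog}. Pinilla, Mishra, Sadler, and Arguello gave the bound $3B$ for the AF, and $2B$ when the power spectrum is known \cite{pmsa}. The WaveMax paper of Pinilla, Mishra, and Sadler carries these bounds over to the FrFT-based AF \cite[Prop.~1]{wavemax}. The recent letter \cite{wavex} quotes the count as $3B-1$, and we know of no smaller one. For quadratic measurements of a vector in $\CC^d$, the exact threshold is $2d$ \cite{xu}, but that result does not apply to the quartic AF.

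WaveMax lifts the pulse $\bs x$ to a positive semidefinite matrix, relaxes the measurements to inequalities, and maximizes the correlation with an \textit{anchor} that approximates $\bs x\bs x^H$. Its main theorem \cite[Thm.~2]{wavemax} asserts that only $\bs x\bs x^H$ obeys the inequalities. This needs qualification, since the zero matrix and the lifts of all translates of $\bs x$ obey them too. The closest later result \cite[Thm.~1]{wavex} proves exactness of an anchored program under three hypotheses: restricted injectivity, a dual certificate, and alignment of the anchor. It does not prove that they hold for an anchor computed from the data.

We obtain an unconditional convex guarantee with fewer samples. Our main result, Theorem~\ref{thm:convex}, gives an anchor-free semidefinite program (SDP) of size $O(B^2)$ that is exact for almost all pulses from $2B+O(B/\log B)$ samples. This rate is optimal for any method, because Theorem~\ref{thm:threshold} shows that the least number of samples for uniqueness is exactly $2B-1$. Counting dimensions gives only $2B-2$. We call the program \textit{EdgeLift} because it lifts the problem starting from the two edges of the band. Our proofs use no result of \cite{pmsa,wavemax,wavex}.

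Several ingredients are borrowed. Solving for the spectrum from its edge inward is the strategy of \cite{frog,blind}. Treating a vector and its conjugate as independent variables is standard in algebraic PR \cite{cehv}. The SDP is a sparse moment relaxation in the sense of \cite{lasserre,waki}, and we analyze it by conditioning, a technique from rounding algorithms \cite{brs}. The lower bound uses Jelonek's idea that the values approached at infinity by a polynomial map are swept out by curves \cite{jelonek}.

Section~\ref{sec:model} fixes the measurement model. Section~\ref{sec:problem} describes the samples and states the uniqueness guarantees. Section~\ref{sec:convex} constructs and analyzes the SDP, and Section~\ref{sec:summary} concludes.

Vectors and matrices are bold, and $\overline{(\cdot)}$ and $(\cdot)^H$ denote conjugation and conjugate transposition. We write $\ii=\sqrt{-1}$ and $\omega^p=e^{2\pi\ii p/N}$ for real $p$. \textit{Almost all} means outside a null set. Our exceptional sets are semialgebraic, so each lies in the zero set of a nonzero polynomial. We use the following standard facts \cite{bcr}. Semialgebraic choices exist. A semialgebraic map is analytic off a set of lower dimension. The frontier $\overline{\mathcal S}\setminus\mathcal S$ of a nonempty semialgebraic set has smaller dimension than $\mathcal S$. Semialgebraic functions of one variable have convergent Puiseux expansions.

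\section{Desiderata for the Sampled FrFT-based AF}\label{sec:model}
A signal $\bs x\in\CC^N$ is \textit{$B$-band-limited} if its discrete Fourier transform is supported on $B$ cyclically consecutive bins. Throughout,
\[
9\leq B\leq N/2,\qquad n=B-1,\qquad h=\lfloor n/2\rfloor\geq4 .
\]
Moving the band is a trivial ambiguity, so we write $\bs x[t]=N^{-1/2}\sum_{l=0}^na_l\omega^{lt}$ and identify $\bs x$ with $\bs a\in\CC^B$. For $0\leq k\leq n$ and $p\in\RR$, put
\begin{equation}\label{eq:af}
P_k(z)=\sum_{l=0}^{n-k}a_{l+k}\overline{a_l}z^l,\qquad \bs A[p,k]=|P_k(\omega^p)|^2 .
\end{equation}
For integer $p$, this is the conventional AF $|\sum_t\bs x[t]\overline{\bs x[t-p]}\omega^{-kt}|^2$ of \cite{pmsa,wavex}. The other Doppler bins give zero or repeat these values.

Several discrete FrFTs are in use. We sample the kernel directly in its frequency-domain form. Up to an output chirp, this gives the unitary transform
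\[
X_\theta[u]=N^{-1/2}\sum_la_le^{\ii\pi l^2\tan\theta/N}\omega^{lu},\qquad|\theta|<\pi/2 .
\]
As in \cite{wavemax}, the FrFT-based AF is the squared Fourier magnitude of $|X_\theta|^2$. Expanding the square and using $B\leq N/2$ gives
\begin{equation}\label{eq:frft}
\Big|\sum_{u=0}^{N-1}|X_\theta[u]|^2\omega^{-ku}\Big|^2=\bs A[k\tan\theta,k].
\end{equation}
The angle $\pi/2$ gives the values $\bs A[p,0]$. Accordingly, a \textit{sample} means a number $\bs A[p,k]$. Our constructions use only $p\in\{0,\dots,4\}$, so they apply to both forms of the AF. Our lower bounds allow every real $p$.

Within the band, the \textit{trivial ambiguities} are generated by
\begin{description}
\item[T1] the rotation $a_l\mapsto e^{\ii\phi}a_l$;
\item[T2] the time translation $a_l\mapsto e^{\ii l\psi}a_l$;
\item[T3] the reflection $a_l\mapsto a_{n-l}$.
\end{description}
Let $\mathcal T(\bs x)$ be the orbit of $\bs x$ under these maps.

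\section{Problem Formulation}\label{sec:problem}
We consider two cases. The power spectrum $(|a_l|^2)_l$ is unknown in \textit{Case U} and known in \textit{Case K}.

\begin{definition}
A set of sample positions \textit{determines} $\bs x$ if every signal in the band with the same samples (and, in Case K, the same power spectrum) lies in $\mathcal T(\bs x)$.
\end{definition}

\subsection{Layered measurement equations}
Assume that all $a_l$ are nonzero. Set $\mu=|a_0a_n|$, $\lambda=a_n/a_0$, and
\[
\alpha_l=\overline{a_l/a_0},\qquad\beta_l=a_{n-l}/a_n,\qquad\bs y_l=(\alpha_l,\beta_l).
\]
Then $\bs A[p,n-j]=\mu^2|Q_j(\omega^p)|^2$ for $j\geq1$, where
\begin{equation}\label{eq:Q}
Q_j(z)=\beta_j+c_j(z)+\alpha_jz^j,\quad c_j(z)=\sum_{l=1}^{j-1}\alpha_l\beta_{j-l}z^l .
\end{equation}
For fixed $\bs y_{<j}=(\bs y_1,\dots,\bs y_{j-1})$, the value $Q_j(z)$ is affine in $\bs y_j$. We attach to each \textit{layer} $j=1,\dots,h$ the following \textit{forms}.
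\begin{center}\small
\begin{tabular}{lll}
\hline
&Case U&Case K\\\hline
$j=1$&$Q_1(\omega^p)$, $p=0,1,2$&$Q_1(1),\alpha_1,\beta_1$\\
$j\geq2$&$Q_j(\omega^p)$, $p=0,1,2,3$&$Q_j(1),Q_j(\omega),\alpha_j,\beta_j$\\
check form&$Q_j(\omega^4)$&$Q_j(\omega^2)$\\\hline
\end{tabular}
\end{center}
The \textit{equation} of a form sets its squared modulus equal to the value given by the data. The check form is used only in selected layers.

The number $\mu$ is read from $\bs A[0,n]=\mu^2$ or from the spectrum. By T2 we take $\beta_1>0$. In Case U, by T3, we also take $\beta_1>|\alpha_1|$, which excludes only a null set. The three samples of layer $1$ then give $\beta_1^2+|\alpha_1|^2$ and $\alpha_1\beta_1$ linearly, and hence $\beta_1$ by the quadratic formula. In Case K, the spectrum gives $\beta_1$. We substitute this value of $\beta_1$ in all equations.

If $n=2h$, then $\lambda=\overline{\alpha_h}/\beta_h$. If $n=2h+1$, we add a \textit{closing layer} $h+1$ with unknowns $t,s\in\RR$ and $\chi\in\CC$, where $\lambda=t\chi$. Put $\Lambda_\alpha=\sum_{l=0}^h|\alpha_l|^2$ and $\Lambda_\beta=\sum_{l=0}^h|\beta_l|^2$. Since $\alpha_{h+1}=\overline{\beta_h\lambda}$ and $\beta_{h+1}=\overline{\alpha_h}/\lambda$, the signal satisfies the five equations
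\begin{equation}\label{eq:closing}
\begin{gathered}
ts=1,\qquad|\chi|^2=1,\qquad s\Lambda_\alpha+t\Lambda_\beta=\|\bs x\|_2^2/\mu,\\
\big|s\overline{\alpha_h}+t\overline{\beta_h}\omega^{p(h+1)}+\chi c_{h+1}(\omega^p)\big|^2=\bs A[p,h]/\mu^2,
\end{gathered}
\end{equation}
where $p=0,1$. The energy is read from $\bs A[0,0]=\|\bs x\|_2^4$ or from the spectrum. For either parity of $n$, the signal is given up to T1 by
\begin{equation}\label{eq:recover}
a_0=\sqrt{\mu/|\lambda|},\quad a_l=\overline{\alpha_l}a_0,\quad a_{n-l}=\beta_l\lambda a_0\quad(l\leq h).
\end{equation}

Fix an integer $1\leq L\leq B$. Let $\mathcal J_L$ consist of the multiples of $L$ in $[4,h)$, together with $h$ if $n$ is even. We use the check form in the layers $j\in\mathcal J_L$, and let $\mathcal S_L$ be the resulting set of samples. In Case U, the sample $\bs A[0,n]$ and the layers $1,\dots,h$ cost $4h$ samples without checks. The last check costs one more, or the closing layer three more. In Case K, these numbers are $2h-1$, one, and two. Therefore
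\begin{equation}\label{eq:count}
|\mathcal S_L|\leq\Big\lfloor\frac B{2L}\Big\rfloor+\begin{cases}2B-1&\text{in Case U},\\B-1&\text{in Case K}.\end{cases}
\end{equation}

\subsection{Uniqueness guarantees}
Without checks, every layer can multiply the number of solutions. The next result shows that a single check removes all the false solutions created before it.

\begin{proposition}\label{prop:layers}
In both cases, almost all signals have the following properties.
\begin{enumerate}
\item[(a)] For $j\leq h$, each solution of the unchecked layers $1,\dots,j-1$ extends in at most $16$ ways to layer $j$.
\item[(b)] For $4\leq j\leq h$, the unchecked layers $1,\dots,j$ and the check equation of layer $j$ have exactly one solution.
\item[(c)] If $n$ is odd, the unchecked layers $1,\dots,h$ and the closing layer have exactly one solution.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:layers}.
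\end{IEEEproof}

\begin{theorem}\label{thm:threshold}
Let $9\leq B\leq N/2$. The least cardinality of a set of sample positions that determines almost all $B$-band-limited signals is $2B-1$ in Case U and $B-1$ in Case K. It is attained by $\mathcal S_B$.
\end{theorem}
\begin{IEEEproof}
A signal with the same data on $\mathcal S_B$ has the same $\mu$ and, after normalization, the same $\beta_1$. Its coordinates solve the same equations. Sufficiency therefore follows from Proposition~\ref{prop:layers}(b),(c), \eqref{eq:recover}, and \eqref{eq:count}. Necessity is proved in Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Construction of the Convex Program}\label{sec:convex}
We split all unknowns into real and imaginary parts. Each layer then has at most four real unknowns and at most five polynomial equations, each of degree at most six.

\subsection{EdgeLift: Convex formulation without an anchor}
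\begin{definition}
A \textit{moment functional of order $r$} is a linear functional $\EE$ on the real polynomials of degree at most $2r$ such that $\EE[1]=1$ and $\EE[q^2]\geq0$ whenever $\deg q\leq r$. It \textit{satisfies} $g=0$ if $\EE[gq]=0$ whenever $\deg(gq)\leq2r$. It \textit{pins} a variable $v$ at $v^\star$ if $\EE[(v-v^\star)^2]=0$.
\end{definition}

Cut the sequence of layers after each element of $\mathcal J_L$. This gives \textit{blocks} of at most $L+4$ layers, each ending with a check or with the closing layer. Consider a block that starts at layer $j_0+1$. Its equations contain the sums $c_j(\omega^p)$ and possibly $\Lambda_\alpha,\Lambda_\beta$. In each sum, accumulate the terms involving only $\bs y_1,\dots,\bs y_{j_0}$ by new variables
\begin{equation}\label{eq:link}
\sigma_0=0,\qquad\sigma_i=\sigma_{i-1}+(\text{the $i$th such term}),
\end{equation}
and replace those terms by the last $\sigma_i$. Each step of \eqref{eq:link} is a \textit{link group} of equations. The rewritten equations of the block form a \textit{block group}.

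Let $D$ be the absolute constant of Lemma~\ref{lem:condition} below. Assign order $r_G=D$ to each link group $G$, and $r_G=D+16(L+4)$ to each block group. EdgeLift is the program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{find}\quad&(\EE_G)_G\ \text{and}\ (m_v,m'_v)_v\\
\text{such that}\quad&\EE_G\text{ is a moment functional of order }r_G\\
&\quad\text{in the variables of }G,\\
&\EE_G\text{ satisfies the equations of }G,\\
&\EE_G[v]=m_v,\ \EE_G[v^2]=m'_v\ \text{ for }v\text{ in }G.
\end{aligned}
\end{equation}
Positivity of $\EE_G$ is a linear matrix inequality in its values on monomials, and all other constraints are linear. Thus \eqref{eq:sdp} is an SDP. The output $\hat{\bs x}$ is obtained by inserting the first moments $m_v$ in \eqref{eq:recover}.

\subsection{EdgeLift complexity analysis}\label{sec:size}
By the size of an SDP we mean its number of variables plus its number of nonzero coefficients. There are $O(B)$ sums with $O(B)$ terms each. Hence there are $O(B^2)$ link groups, each of constant size. In a block group, every product not absorbed by \eqref{eq:link} involves only unknowns of the block and $\bs y_1,\dots,\bs y_{L+3}$. The group therefore has $O(L)$ variables and order $O(L)$, so its size is $2^{O(L)}$. The total size is at most $C(B^2+2^{CL}B)$ for an absolute constant $C\geq1$.

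\subsection{Uniqueness analysis of EdgeLift}
The following lemma splits a moment functional according to the solutions of one layer. The loss of order is constant, which is why order $O(L)$ suffices for exponentially many branches.

\begin{lemma}\label{lem:condition}
There is an absolute constant $D\geq32$ with the following property. Let $\EE$ have order $r\geq D$ and pin the variables $\bs w$ at $\bs w^\star$. Suppose it satisfies at most five equations $g_i(\bs v,\bs w)=0$ of degree at most six, where $\bs v$ has at most four entries. Suppose also that the real zero set $\mathcal Z$ of the $g_i(\cdot,\bs w^\star)$ has at most $16$ points. Then, in degrees up to $2(r-16)$, $\EE$ is a convex combination of moment functionals of order $r-16$. Each of them satisfies all equations that $\EE$ satisfies, pins $\bs w$ at $\bs w^\star$, and pins $\bs v$ at a point of $\mathcal Z$.
\end{lemma}
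\begin{IEEEproof}
If $\deg u\leq r$ and $\EE[u^2]=0$, then $\EE[uq]=0$ for $\deg q\leq r$, by Cauchy--Schwarz. If $\deg u\leq r-2$, the choice $q=uv^2$ gives $\EE[(uv)^2]=0$ for every variable $v$. By iteration,
\begin{equation}\label{eq:kernel}
\EE[u^2]=0\ \Longrightarrow\ \EE[uq]=0\ \text{ if }\deg(uq)\leq2r-1 .
\end{equation}
In particular, $\bs w$ may be replaced by $\bs w^\star$ in degrees below $2r$.

We use the effective real Nullstellensatz \cite[Thm.~1.4.3]{lpr}. If $u(\bs v)$ vanishes on $\mathcal Z$, there is an identity
\[
u^{2b}+\sum_js_j^2=\sum_iq_i\,g_i(\cdot,\bs w^\star)
\]
in which the degrees of all summands are bounded in terms of the number of variables, the number of equations, and the degrees of $u$ and the $g_i$. For $\deg u\leq30$, call this bound $D_0$, and put $D=D_0+32$. Applying $\EE$ gives $\EE[u^{2b}]=0$, so $b\geq1$. If $b\geq2$, then $\EE[u^{2b-2}]=\EE[u^bu^{b-2}]=0$. By descent, $\EE[u^2]=0$.

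For $\bs z\in\mathcal Z$, choose a polynomial $\pi_{\bs z}(\bs v)$ of degree at most $15$ that equals $1$ at $\bs z$ and $0$ on the rest of $\mathcal Z$. Taking $u=1-\sum_{\bs z}\pi_{\bs z}^2$ in \eqref{eq:kernel} gives $\EE[q]=\sum_{\bs z}\EE[\pi_{\bs z}^2q]$ for $\deg q\leq2(r-16)$. Terms with $\EE[\pi_{\bs z}^2]=0$ vanish by \eqref{eq:kernel}. For the other terms, define $\EE_{\bs z}[q]=\EE[\pi_{\bs z}^2q]/\EE[\pi_{\bs z}^2]$. This is a moment functional that inherits the equations of $\EE$, and it pins $\bs w$ by \eqref{eq:kernel}. Taking $u=\pi_{\bs z}\cdot(v_i-z_i)$ shows that it pins $\bs v$ at $\bs z$.
\end{IEEEproof}

\begin{theorem}\label{thm:convex}
Let $9\leq B\leq N/2$ and $1\leq L\leq B$. The program \eqref{eq:sdp} has size at most $C(B^2+2^{CL}B)$ and uses the samples $\mathcal S_L$ counted in \eqref{eq:count}. For almost all $B$-band-limited signals $\bs x$, it is feasible, and every feasible point gives the same output $\hat{\bs x}\in\mathcal T(\bs x)$. In particular, in Case U, recovery is exact
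\begin{description}
\item[R1] from fewer than $5B/2$ samples with size $O(B^2)$, for $L=1$;
\item[R2] from $2B+O(B/\log B)$ samples with size $O(B^2)$, for $L=\lceil C^{-1}\log_2B\rceil$;
\item[R3] from $2B-1$ samples with size $2^{O(B)}$, for $L=B$.
\end{description}
In Case K, each of these sample counts is smaller by $B$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:convex}.
\end{IEEEproof}

\begin{remark}
If $\bs x$ is supported on $B$ consecutive time samples $a_0,\dots,a_n$, its AF at integer delay $k$ and real Doppler frequency $-p$ is $|P_k(\omega^p)|^2$. Both theorems therefore hold for time-limited pulses, with delay and Doppler exchanged.
\end{remark}

\section{Summary}\label{sec:summary}
Almost every band-limited pulse is determined by $2B-1$ AF samples, and this number cannot be lowered. With $O(B/\log B)$ further samples, an anchor-free SDP of quadratic size recovers it exactly. These results concern noiseless data and exact solutions of the SDP. The constant $D$ comes from a general degree bound and is far too large for practical use, and we report no numerical experiments. A small explicit order, noise bounds, and a polynomial-size program with exactly $2B-1$ samples remain open.

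\appendices
\section{Proof of Proposition~\ref{prop:layers}}\label{app:layers}
\subsection{Preliminaries to the proof}
Regard nonconstant affine functions $\ell_1,\dots,\ell_5$ on $\CC^2$ as linear forms on $\PP^2$, and let $\ell_0$ be the homogenization of the constant $1$. Forms are in \textit{general position} if no three have a common zero. In that case, let $v_{pq}$ be the common zero of $\ell_p$ and $\ell_q$, and put $\rho=\ell_5/\ell_4$. Call $(\ell_1,\dots,\ell_5)$ \textit{admissible} if $\ell_0,\dots,\ell_5$ are in general position and the six numbers
\begin{equation}\label{eq:six}
\rho(v_{pq})\overline{\rho(v_{rs})},\qquad\{p,q,r,s\}=\{0,1,2,3\},
\end{equation}
are distinct.

\begin{lemma}\label{lem:rigid}
(i) If $\ell_0,\dots,\ell_4$ are in general position, the real Jacobian determinant of $\bs y\mapsto(|\ell_p(\bs y)|^2)_{p=1}^4$ is not identically zero.

(ii) Let $(\ell_p)$ and $(\ell'_p)$ be admissible. If a continuous map $\varphi$ on a nonempty open subset of $\CC^2$ satisfies $|\ell'_p\circ\varphi|=|\ell_p|$ for $p=1,\dots,5$, then $\varphi(\bs y)$ is an affine function of $\bs y$ or of $\overline{\bs y}$.
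\end{lemma}
\begin{IEEEproof}
Let $\overline{\ell_p}$ be the form with conjugated coefficients, and put $\Psi_p(v,w)=\ell_p(v)\overline{\ell_p}(w)$ on $\PP^2\times\PP^2$. At most four of the $\Psi_p$ vanish at any point. They are sections of an ample line bundle, so $[\Psi_0:\dots:\Psi_4]$ is a finite morphism onto $\PP^4$. Its differential is generically invertible. The points $(\bs y,\overline{\bs y})$, with $\bs y$ in any nonempty open set, are Zariski dense. This proves (i).

The morphism $\Psi=[\Psi_0:\dots:\Psi_5]$ is also finite. The common zeros of $\Psi_0,\dots,\Psi_3$ are the six points $(v_{pq},\overline{v_{rs}})$. At each of them, the four functions $\Psi_0/\Psi_4,\dots,\Psi_3/\Psi_4$ are local coordinates, and $\Psi_5/\Psi_4$ takes the value \eqref{eq:six}. Thus $\Psi$ has a fiber consisting of one reduced point. It is therefore birational onto its image, and it is the normalization of that image. The same holds for the map $\Psi'$ of the primed forms.

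By hypothesis, $\Psi'(\varphi(\bs y),\overline{\varphi(\bs y)})=\Psi(\bs y,\overline{\bs y})$. The two images are irreducible of dimension four, so they coincide by density. Uniqueness of normalization gives an automorphism $T$ of $\PP^2\times\PP^2$ with $\Psi'\circ T=\Psi$. Since $\Psi'$ is generically injective and $\varphi$ is continuous, $(\varphi(\bs y),\overline{\varphi(\bs y)})=T(\bs y,\overline{\bs y})$. Every automorphism of $\PP^2\times\PP^2$ is a pair of projective maps, possibly followed by an exchange of the factors. Here $T$ preserves $\{\Psi_0=0\}$, so both maps are affine.
\end{IEEEproof}

For $j\geq2$, write the vector of the four forms of layer $j$ as
\begin{equation}\label{eq:vector}
\bs\ell_j=\beta_j\bs e_0+\alpha_j\bs e_j+\sum_{l=1}^{j-1}\alpha_l\beta_{j-l}\bs e_l ,
\end{equation}
and put $\mathcal V_j=\operatorname{span}(\bs e_0,\bs e_j)$. In Case U, $\bs e_l=(\omega^{pl})_{p=0}^3$. In Case K, $\bs e_0=(1,1,0,1)$, $\bs e_j=(1,\omega^j,1,0)$, and $\bs e_l=(1,\omega^l,0,0)$ otherwise. By the Vandermonde determinant, any two of $\bs e_1,\dots,\bs e_{j-1}$ are independent modulo $\mathcal V_j$. If the check form is appended as a fifth coordinate, any three are. Since $4j<N$, the linear parts in $\bs y_j$ of these five forms are pairwise nonproportional.

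A \textit{fifth form} of layer $j$ will mean either the check form or
\[
c_{j+1}(1)=\alpha_1\beta_j+\beta_1\alpha_j+\sum_{l=2}^{j-1}\alpha_l\beta_{j+1-l}.
\]
In the next two lemmas $\beta_1$ is a variable, and $\mathcal Y_j=\{\bs y_{\leq j}:\beta_1>0\}$ has real dimension $4j-1$.

\begin{lemma}\label{lem:generic}
Let $2\leq j\leq h$. For almost all $\bs y_{<j}$, the four forms of layer $j$ and $\ell_0$ are in general position. If $j\geq4$, the four forms and either fifth form are admissible for almost all $\bs y_{<j}$.
\end{lemma}
\begin{IEEEproof}
Each condition is the nonvanishing of a real polynomial, so one example suffices. Translating $\bs y_j$ affects neither condition. For $j=2$, take $\alpha_1\beta_1\neq0$ and note that all $3\times3$ minors of $(\bs e_0,\bs e_1,\bs e_2)$ are nonzero. For $j\geq3$, the constant term in \eqref{eq:vector} is arbitrary modulo $\mathcal V_j$, so general position can be achieved.

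Now fix four such forms, and let $\ell_5$ have a linear part proportional to none of theirs and a variable constant term $\kappa$. General position excludes finitely many $\kappa$. The numbers $\rho(v_{0p})$ are nonzero and independent of $\kappa$. The numbers $\rho(v_{12}),\rho(v_{13}),\rho(v_{23})$ are nonconstant affine functions of $\kappa$. Their zeros are distinct, because any two of these points span a line not parallel to $\{\ell_5=0\}$. Hence \eqref{eq:six} lists three distinct nonconstant affine functions of $\kappa$ and their conjugates. So almost every $\kappa$ gives admissibility.

For the check form with $j\geq4$, the five constant terms are arbitrary modulo translation, and we are done. For $c_{j+1}(1)$, start from a generic $\bs y_{<j}$ and replace $(\alpha_2,\beta_{j-2})$ by $(\sigma\alpha_2,\beta_{j-2}/\sigma)$ with $\sigma\in\CC\setminus\{0\}$. This fixes the four forms and $\bs y_1$, while $\kappa$ is a nonconstant Laurent polynomial in $\sigma$ and so covers an open set.
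\end{IEEEproof}

Let $F_j:\mathcal Y_j\to\RR^{4j-1}$ list the squared moduli of the forms of the unchecked layers $1,\dots,j$. Its Jacobian is block triangular. The first diagonal block is invertible if $\beta_1\neq|\alpha_1|$ in Case U, and if $\operatorname{Im}\alpha_1\neq0$ in Case K. By Lemmas~\ref{lem:rigid}(i) and~\ref{lem:generic}, $dF_j$ is therefore invertible almost everywhere. In Case U, $F_j$ is invariant under the reflection
\[
\bs y_l^\dagger=e^{\ii l\arg\alpha_1}(\overline{\beta_l},\overline{\alpha_l}),
\]
which is an involution.

\begin{lemma}\label{lem:check}
Let $4\leq j\leq h$ and fix a fifth form $\ell_5$. For almost all $\bs y\in\mathcal Y_j$, the equations $F_j(\bs y')=F_j(\bs y)$ and $|\ell_5(\bs y')|=|\ell_5(\bs y)|$ imply that $\bs y'=\bs y$ or, in Case U only, that $\bs y'=\bs y^\dagger$.
\end{lemma}
\begin{IEEEproof}
Otherwise, semialgebraic choice gives an analytic map $\Phi:\bs y\mapsto\bs y'$ on an open set that selects a forbidden solution. We may assume that $dF_j(\bs y)$ is invertible there. From $dF_j(\bs y')\,d\Phi=dF_j(\bs y)$, the matrix $d\Phi$ is invertible and block triangular. On a small box, $\bs y'_i$ thus depends only on $\bs y_{\leq i}$. By shrinking the box, we can make both $\bs y$ and $\bs y'$ avoid any given proper algebraic subset. Primes will denote quantities evaluated at $\bs y'$.

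We use one observation repeatedly. Let $i\geq2$, and suppose that $\bs y'_i$ is affine in $\bs y_i$ for each fixed $\bs y_{<i}$. Holomorphic functions of equal modulus differ by a unimodular constant. The linear part of $\bs y_i\mapsto\bs y'_i$ therefore has four pairwise nonproportional left eigenvectors, with unimodular eigenvalues. It must be a scalar $\gamma_i=\gamma_i(\bs y_{<i})$, and
\begin{equation}\label{eq:R}
\bs\ell'_i=\gamma_i\bs\ell_i,\qquad|\gamma_i|=1 .
\end{equation}

\textit{Step 1: the last layer.} By Lemmas~\ref{lem:rigid}(ii) and~\ref{lem:generic}, $\bs y'_j$ is affine in $\bs y_j$ or in $\overline{\bs y_j}$. The same alternative holds on the whole box, because the derivative is continuous and invertible. In Case U, we reach the first alternative by replacing $\bs y'$ with $\bs y'^\dagger$ if necessary. In Case K, the second is impossible. Indeed, the forms $\alpha_j,\beta_j$ would give $\alpha'_j=\eta_1\overline{\alpha_j}$ and $\beta'_j=\eta_2\overline{\beta_j}$. The linear parts of $Q_j(1)$ and $Q_j(\omega)$ would then give $\eta_1/\eta_2=1=\omega^{-2j}$, which is false. Thus \eqref{eq:R} holds for $i=j$.

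\textit{Step 2: descent.} Assume \eqref{eq:R} for some $i\geq3$, and fix $\bs y_{\leq i-2}$. In the basis $\bs e_{i-1},\bs e_1$ of $\CC^4/\mathcal V_i$, the class of $\bs\ell_i$ is
\begin{equation}\label{eq:xi}
\bs\xi=(\beta_1\alpha_{i-1},\,\alpha_1\beta_{i-1})+\bs d(\bs y_{\leq i-2}),
\end{equation}
where $\bs d$ collects the terms $2\leq l\leq i-2$ of \eqref{eq:vector}. We use $\bs\xi$ as an affine coordinate for $\bs y_{i-1}$. Then \eqref{eq:R} gives $\bs\xi'=\gamma_i(\bs\xi)\bs\xi$. We claim that $\gamma_i$ does not depend on $\bs\xi$.

For $p=0,1$, write $Q_{i-1}(\omega^p)=u_p(\bs\xi)+\kappa_p$, where $u_0,u_1$ are independent linear forms. Each $\kappa_p$ is a rational function of $\bs y_{\leq i-2}$. It is not identically zero: if $\alpha_1=\beta_1=\dots=\beta_{i-2}=1$ and $\alpha_2=\dots=\alpha_{i-2}=0$, then $\bs d=0$ and $\kappa_p=\omega^p$. So we may assume $\kappa_p\kappa'_p\neq0$. The equations of layer $i-1$, at the point $\sigma\bs\xi$ with $\sigma$ real and near $1$, read
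\begin{multline}\label{eq:ray}
2\operatorname{Re}\big(\gamma_i(\sigma\bs\xi)u'_p\overline{\kappa'_p}\big)=\sigma(|u_p|^2-|u'_p|^2)\\
+2\operatorname{Re}(u_p\overline{\kappa_p})+\sigma^{-1}(|\kappa_p|^2-|\kappa'_p|^2),
\end{multline}
where both $u_p$ and $u'_p$ are evaluated at $\bs\xi$. For generic $\bs\xi$, the two numbers $u'_p\overline{\kappa'_p}$ are independent over $\RR$. Hence $\gamma_i(\sigma\bs\xi)=b_1\sigma+b_0+b_{-1}\sigma^{-1}$ for some complex $b_1,b_0,b_{-1}$. This function is unimodular on an interval, so $b_1=b_{-1}=0$.

Now \eqref{eq:ray} gives $|u'_p|=|u_p|$ and $|\kappa'_p|=|\kappa_p|$. In particular, the form $u'_p$ is a constant multiple of $u_p$. Also, $\gamma_iu'_p\overline{\kappa'_p}$ and $u_p\overline{\kappa_p}$ have the same modulus and the same real part, so they are equal or conjugate. By analyticity, for each $p$, either $\gamma_i$ is constant or it is a constant multiple of $\overline{u_p}/u_p$. The latter cannot hold for both $p$, since $u_0,u_1$ are independent. The claim follows.

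By \eqref{eq:xi}, $\bs y'_{i-1}$ is now affine in $\bs y_{i-1}$, with linear part $\gamma_i\operatorname{diag}(\beta_1/\beta'_1,\alpha_1/\alpha'_1)$. So \eqref{eq:R} holds for $i-1$, and this matrix is the scalar $\gamma_{i-1}$. Since $\beta_1/\beta'_1>0$, we obtain $\bs y'_1=\bs y_1$ and $\gamma_{i-1}=\gamma_i$.

\textit{Step 3: conclusion.} Reducing \eqref{eq:R} for $i=2$ modulo $\mathcal V_2$ gives $\alpha'_1\beta'_1=\gamma_2\alpha_1\beta_1$. Thus every $\gamma_i$ equals $1$. The identities $\bs\ell'_i=\bs\ell_i$ then give $\bs y'_i=\bs y_i$ by induction on $i$. This contradicts the choice of $\Phi$.
\end{IEEEproof}

\subsection{Proof of the proposition}
The passage from $\bs a$ to the normalized coordinates is a submersion almost everywhere, so it suffices to argue for almost all coordinates.

\noindent To prove (a): Layer $1$ has at most two solutions. By Sard's theorem and the generic invertibility of $dF_j$, the point $F_j(\bs y)$ is a regular value for almost all $\bs y$. Every extension to layer $j\geq2$ is then a nondegenerate solution of four quadratic equations in four real unknowns. B\'ezout's theorem allows at most $16$.

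\noindent To prove (b): Apply Lemma~\ref{lem:check} to the check form. In Case U, $\bs y^\dagger$ is excluded because $\beta_1^\dagger=|\alpha_1|\neq\beta_1$.

\noindent To prove (c): Put $b_p=c_{h+1}(\omega^p)$ and $w_p(t)=\overline{\alpha_h}/t+t\overline{\beta_h}\omega^{p(h+1)}$. Fix $\bs y$ for which (a) holds, Lemma~\ref{lem:check} holds for the fifth form $b_0$, and
\[
\alpha_h\neq0,\quad\operatorname{Im}(b_0\overline{b_1})\neq0,\quad|\alpha_h|\Lambda_\beta\neq|\beta_h|\Lambda_\alpha .
\]
Almost all $\bs y$ qualify. By Fubini's theorem, it suffices to prove uniqueness for almost all $(t,\chi)$. The curve
\[
\Gamma_t:\chi\mapsto\big(|w_p(t)+\chi b_p|^2\big)_{p=0,1},\qquad|\chi|=1,
\]
is an injectively parametrized ellipse whenever $\operatorname{Im}(b_0\overline{w_0}\,\overline{b_1}w_1)\neq0$. This Laurent polynomial in $t$ has a nonzero $t^{-2}$ coefficient. We discard its finitely many zeros.

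Suppose that a second solution $(\bs y',t',\chi')$ exists for an open set of $(t,\chi)$. By (a), we may take $\bs y'$ fixed. The energy equation allows at most two values of $t'$ for each $t$, both positive. So, for each $t$ in an interval, $\Gamma_t$ shares infinitely many points with some $\Gamma'_{t'}$ through second solutions. The latter curve is an ellipse, a segment, or a point, so the two coincide. Comparing the ranges of their first coordinates gives
\[
\{|w_0(t)|,|b_0|\}=\{|w'_0(t')|,|b'_0|\}.
\]
As $|w_0(t)|$ is not constant, $|b'_0|=|b_0|$. Lemma~\ref{lem:check} gives $\bs y'=\bs y$, and then $|w_0(t')|=|w_0(t)|$. The value $t'=t$ would force $\chi'=\chi$, so the energy equation gives $t'=\Lambda_\alpha/(\Lambda_\beta t)$. Comparing the $t^2$ coefficients of $|w_0(t')|^2$ and $|w_0(t)|^2$ yields $|\alpha_h|\Lambda_\beta=|\beta_h|\Lambda_\alpha$, a contradiction.\hfill$\blacksquare$

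\section{Proof of the Lower Bounds in Theorem~\ref{thm:threshold}}\label{app:lower}
\subsection{Preliminaries to the proof}
Write the samples as $F_i=|f_i|^2$, $i=1,\dots,m$, where
\[
f_i(\bs a)=\sum_{l=0}^{n-k_i}a_{l+k_i}\overline{a_l}\,e^{\ii\tau_i(l-(n-k_i)/2)},\qquad\tau_i\in\RR .
\]
The map $f=(f_i)$ is linear in $\bs a\bs a^H$, so we also apply $f$ and $F=(F_i)$ to Hermitian matrices. Translation by $\psi$ acts on $f$ by $\bs D_\psi=\operatorname{diag}(e^{\ii k_i\psi})$, and reflection conjugates $f$. Let $\mathcal K=\{k_1,\dots,k_m\}$. Let $\mathcal G$ be the graph on $\{0,\dots,n\}$ that joins $l$ to $l+k$ for $k\in\mathcal K$.

\begin{lemma}\label{lem:structure}
If the samples determine almost all signals in either case, then at least $B-1$ of them have $k_i\neq0$. In Case U, moreover, $\mathcal G$ is connected, $\gcd\mathcal K=1$, and $\mathcal K$ contains an even number, possibly zero.
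\end{lemma}
\begin{IEEEproof}
Fix nonzero moduli $|a_l|$ with $|a_0|\neq|a_n|$. The signals with these moduli and $a_0,a_1>0$ form a torus of dimension $B-2$, and no two of them are trivially related. Samples with $k_i=0$ are constant on it. At most $B-2$ other samples would define an analytic map from the torus to $\RR^{B-2}$. If its generic rank is below $B-2$, almost every point lies in a fiber of positive dimension. Otherwise, almost every point maps to a regular value. The degree modulo two is zero because the target is not compact, so that value has a second preimage. In both situations, uniqueness fails almost everywhere.

If $\mathcal G$ is disconnected, multiply the entries in one component by $e^{\ii}$. This preserves the samples. It is not a trivial ambiguity, because the indicator of the component has a nonzero second difference. Connectedness implies $\gcd\mathcal K=1$. Finally, if all $k_i$ are odd, doubling the even-indexed entries and halving the others preserves the samples but generically changes the norm.
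\end{IEEEproof}

\subsection{Proof of the theorem}
Lemma~\ref{lem:structure} settles Case K. In Case U, adding samples preserves uniqueness, so suppose that exactly $m=2B-2$ samples determine almost all signals. We derive a contradiction at the boundary of the range of $F$.

\textit{Step 1: choice of a boundary piece.} The orbits $\mathcal T(\bs x)$ have dimension at most two, so $dF$ has rank $m$ generically. Let $\mathcal U$ be a dense open semialgebraic set of determined signals on which this holds. Then $\Omega=F(\mathcal U)$ is open, each fiber over $\Omega$ is one orbit, and $F(\CC^B)\subset\overline\Omega\subset[0,\infty)^m$. Define the closed set
\[
\mathcal R=\bigcup_\psi\bs D_\psi(\RR^m\cup\ii\RR^m).
\]
The quantities $\|\bs a\|_2$ and $\operatorname{dist}(f(\bs a),\mathcal R)$ are constant on orbits. They therefore define semialgebraic functions $\nu$ and $\delta$ on $\Omega$, and $\delta$ is bounded on bounded sets.

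If $\overline\Omega$ is not the whole orthant, its boundary separates the open orthant and has dimension $m-1$ there. We then work in that part of the boundary. Otherwise, we work in the open facet of a sample that shares its $k_i$ with another sample; one exists because $m>B$. Near a generic point of the chosen part, there is a ball $\mathcal O$ with the following properties.
\begin{enumerate}
\item The set $\mathcal W=\mathcal O\cap\partial\overline\Omega$ is a smooth hypersurface. It cuts $\mathcal O$ into a side $\mathcal O^+\subset\Omega$ and a side disjoint from $\overline\Omega$.
\item The functions $\nu$ and $\delta$ are continuous on $\mathcal O^+$, and $\delta$ has a limit at each point of $\mathcal W$.
\item Each coordinate is positive on $\mathcal W$ or vanishes on it. Every $k\in\mathcal K$ has a sample whose coordinate is positive.
\item No point of $\mathcal W$ is the image of a symmetric or antisymmetric vector. If $\mathcal K=\{0,1\}$, then at no point of $\mathcal W$ are all coordinates with $k_i=1$ equal.
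\end{enumerate}
Indeed, $\overline\Omega\setminus\Omega$ and the discontinuities of $\nu,\delta$ form a set of dimension at most $m-1$, which coincides with the boundary near a generic boundary point. The cluster values of $\delta$ at a point of $\mathcal W$ form an interval. The frontier of the graph of $\delta$ has dimension at most $m-1$, so this interval is generically a point. The sets excluded in property 4 have dimension at most $m-2$. For the first, $B+1\leq m-2$; for the second, use Lemma~\ref{lem:structure}.

\textit{Step 2: approaching the boundary.} Fix $\bs q\in\mathcal W$ and a direction $\bs d$ transversal to $\mathcal W$ that points into $\mathcal O^+$. Choose $i_0$ with $k_{i_0}>0$ and $q_{i_0}>0$. For small $s>0$, choose $\bs a(s)$ semialgebraically with $F(\bs a(s))=\bs q+s\bs d$ and $f_{i_0}(\bs a(s))>0$. Write
\[
\bs a(s)\bs a(s)^H=\bs X(u),\qquad s=u^r,
\]
where $\bs X$ is a convergent Laurent series and $r$ is minimal. The series $f(\bs X(u))$ is bounded, so it has a value $\bs z$ at $u=0$. For small negative $u$, the matrix $\bs X(u)$ is still Hermitian of rank one. It has the form $\pm\bs b\bs b^H$, and $F(\bs b)=\bs q+u^r\bs d$. Property 1 forces $r$ to be even.

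Consequently, for small $u>0$, the matrix $\bs X(-u)$ is obtained from $\bs X(u)$ by a possible reflection, a translation by some $\psi$, and a sign $\epsilon$. Since $f_{i_0}(\bs X(u))=\sqrt{q_{i_0}+u^rd_{i_0}}$ is even in $u$, we have $\epsilon e^{\ii k_{i_0}\psi}=1$. This leaves finitely many transformations, and by analyticity one of them works for all small $u$.

Suppose that it involves no reflection. Then $\bs z=\epsilon\bs D_\psi\bs z$, so $e^{\ii k\psi}=\epsilon$ for all $k\in\mathcal K$ by property 3. Lemma~\ref{lem:structure} gives in turn $e^{2\ii\psi}=1$, $\epsilon=1$, and $e^{\ii\psi}=1$. Then $\bs X$ is even, contrary to the minimality of $r$.

Hence $\bs z=\epsilon\bs D_\psi\overline{\bs z}$, which means that $\bs z\in\mathcal R$. As $\bs q$ was arbitrary, $\delta$ tends to zero at every point of $\mathcal W$. Moreover, $\bs X$ has a pole. Otherwise $\bs X(0)=\bs b\bs b^H\neq0$ is fixed by the transformation. Then $\epsilon=1$, and the translate of $\bs b$ by $-\psi/2$ is symmetric or antisymmetric, contrary to property 4. Thus $\|\bs a(s)\|_2\to\infty$, and $\bs a(s)/\|\bs a(s)\|_2$ tends to a unit vector $\bs w$. After translating the whole arc, $\bs z\in\eta\RR^m$ with $\eta\in\{1,\ii\}$.

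\textit{Step 3: perturbing the arc.} For $\bs c\in\CC^B$, put $\bs v(\bs c)=f(\bs w\bs c^H+\bs c\bs w^H)$. The signals $\bs a(s)+\bs c/\|\bs a(s)\|_2$ are unbounded, and their images under $f$ tend to $\bs z+\bs v(\bs c)$. For small $\bs c$, their images under $F$ converge to a point of $\mathcal O\cap\overline\Omega$. This point is not in $\mathcal O^+$, where $\nu$ is continuous, so it is in $\mathcal W$. Approximating these signals by elements of $\mathcal U$ and using $\delta\to0$, we find
\begin{equation}\label{eq:ruling}
\bs z+\bs v(\bs c)\in\mathcal R\quad\text{for all small }\bs c .
\end{equation}
Set $w_l=0$ outside $\{0,\dots,n\}$. If $\bs c$ has the single nonzero entry $c$ at position $l$, then for a sample $(k,\tau)$,
\begin{equation}\label{eq:v}
v_i(\bs c)=e^{\ii\tau(l-n/2)}\big(c\,\overline{w_{l-k}}\,e^{-\ii\tau k/2}+\overline c\,w_{l+k}\,e^{\ii\tau k/2}\big).
\end{equation}

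We claim that $\bs v(\bs c)\in\eta\RR^m$ for all $\bs c$. If $z_i=0$, that coordinate vanishes on $\mathcal W$, so $v_i=0$. For the other samples, consider the rational functions
\[
\rho_i(\sigma)=\frac{1+\sigma v_i/z_i}{1+\sigma\overline{v_i/z_i}}
\]
of a real variable $\sigma$. The degree of $\rho_i$ is zero if $v_i\in\eta\RR$, and one otherwise. By \eqref{eq:ruling}, $\rho_i^{2k_j}=\rho_j^{2k_i}$ for small $\sigma$, and hence identically. So $k_j\deg\rho_i=k_i\deg\rho_j$. By property 3, all degrees vanish if $\mathcal K$ has two distinct positive elements.

Otherwise $\mathcal K=\{0,1\}$ by Lemma~\ref{lem:structure}. The samples with $k_i=0$ have degree zero, and those with $k_i=1$ share one function $\rho_i$. If it is nonconstant for some $\bs c$, it is so for an open set of $\bs c$. On that set, $(v_i)_{k_i=1}$ lies in the complex line spanned by $(z_i)_{k_i=1}$. By real linearity, this holds for all $\bs c$. Take $l$ adjacent to a point of the support of $\bs w$, and separate the coefficients of $c$ and $\overline c$ in \eqref{eq:v}. The line then contains a nonzero vector whose entries have equal moduli. This contradicts property 4 and proves the claim.

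\textit{Step 4: the limit direction cannot exist.} The claim says that $v_i=\eta^2\overline{v_i}$. By \eqref{eq:v}, every sample $(k,\tau)$ satisfies
\begin{equation}\label{eq:w}
w_{l+k}=\eta^2e^{-\ii\tau(2l-n)}w_{l-k},\qquad0\leq l\leq n .
\end{equation}
Let $\Sigma$ be the support of $\bs w$. For $l\in\Sigma$ and $k\in\mathcal K$, it follows that
\begin{equation}\label{eq:support}
l+k\leq n\Rightarrow l+2k\in\Sigma,\qquad l\geq k\Rightarrow l-2k\in\Sigma .
\end{equation}
Reflecting the arc if necessary, assume $l_0:=\min\Sigma\leq n-\max\Sigma$. Put $\mathcal K_0=\mathcal K\cap[1,n-l_0]$. The edges of $\mathcal G$ with $k>n-l_0$ do not touch $[l_0,n-l_0]$. Since $l_0$ is not isolated, $\mathcal K_0$ is nonempty.

Suppose that $k<k'$ both lie in $\mathcal K_0$. By \eqref{eq:support}, $\Sigma$ contains $l_0+2k$, $l_0+2k'$, and $l_0+2k'-2k$. The first or the third of these is at least $k'$. Subtracting $2k'$ from it gives an element of $\Sigma$ below $l_0$, which is impossible. Hence $\mathcal K_0=\{k\}$.

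By \eqref{eq:support}, the residue class of $l_0$ modulo $k$ in $\{0,\dots,n\}$ starts at $l_0$ and ends at an element of $\Sigma$. It lies in $[l_0,n-l_0]$, so it is a component of $\mathcal G$. Connectedness gives $k=1$ and $l_0=0$. Thus $\mathcal K=\{0,1\}$ and $0,2,4\in\Sigma$. Taking $l=1$ and $l=3$ in \eqref{eq:w} gives $e^{-4\ii\tau}=w_0w_4/w_2^2$ for every sample with $k=1$. The samples are distinct because $dF$ has rank $m$, so at most four have $k=1$. Lemma~\ref{lem:structure} requires at least $B-1\geq8$, a contradiction.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
Let $\bs x$ have the properties in Proposition~\ref{prop:layers}. Its normalized coordinates, together with the resulting partial sums \eqref{eq:link}, give a true value to every variable. Evaluation at these values is feasible for \eqref{eq:sdp}.

Take any feasible point. A variable pinned in one group is pinned at the same value in every group containing it, because first and second moments are shared. We show by induction over the blocks that all variables are pinned at their true values.

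Suppose that this holds for the earlier blocks. In each link group of the current block, the new variable $\sigma_i$ is determined by $\sigma_{i-1}$ and by variables of earlier blocks. Applying Lemma~\ref{lem:condition} to these groups in order pins all partial sums at their true values.

Now apply Lemma~\ref{lem:condition} to the first layer of the block group, then to the second layer in each resulting functional, and so on. At every stage, the pinned values solve the preceding layers. The next layer therefore has at most $16$ solutions by Proposition~\ref{prop:layers}(a), or by (c) if it is the closing layer. There are at most $L+4$ stages, so the order never falls below $D$.

In the end, the first and second moments of the block group are a convex combination of those of solutions of the entire block. The block ends with a check in a layer $j\geq4$ or with the closing layer. By Proposition~\ref{prop:layers}(b) or (c), its only solution is the true one. This completes the induction.

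Thus every $m_v$ is the true value of $v$, and \eqref{eq:recover} returns the normalized element of $\mathcal T(\bs x)$. The size bound was proved in Section~\ref{sec:size}, and R1--R3 follow from it and \eqref{eq:count}.\hfill$\blacksquare$

\end{document}
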